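# Which Form of Acceleration Survives High Dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's method has two standard projected forms, which coincide when the constraint is inactive. Form I is FISTA, while form III evaluates gradients only at feasible points. Maros and Scutari built accelerated distributed sparse regression on form III, and conjectured that form I is unsuited to high dimensions. We ask how much *tolerance* in the restricted smoothness condition each form can absorb, and answer up to universal constants.

Let $\kappa$ be the restricted condition number and $\eta$ the normalized tolerance. At the accelerated tuning, the threshold is $\eta\asymp\kappa^{-1/2}$ for form I on convex losses, $\eta\asymp1$ for form I on least squares, and $\eta\asymp\sqrt\kappa$ for form III. Thus, for least squares, plain FISTA reaches statistical precision at the $\sqrt\kappa$ rate under the sample-size condition of projected gradient, also over mesh networks. For general convex losses and any fixed $\eta>0$, no constant tuning of FISTA improves on the order $\kappa$. Form III converges for every tolerance, with complexity $\sqrt\kappa+\eta$. Up to a logarithm, this is the best dimension-free bound for deterministic first-order methods with bounded queries.

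## 1 Introduction

Consider $m$ agents on a connected network. Agent $i$ holds $n$ observations $(X_i,Y_i)$ from a model with a structured parameter $\theta^\star\in\mathbb R^d$, where $d$ may be much larger than $N=mn$. The agents estimate $\theta^\star$ by solving

$$\widehat\theta\in\operatorname*{argmin}_{\theta\in\mathcal C}\Big\{f(\theta)\triangleq\frac1m\sum_{i=1}^m f_i(\theta)\Big\},\qquad \mathcal C\triangleq\{\theta:\mathcal R(\theta)\le R\},\tag{1}$$

where $\mathcal R$ is a norm. The leading example is the LASSO, with $\mathcal R=\|\cdot\|_1$ and the *least-squares* losses $f_i(\theta)=\frac1{2n}\|X_i\theta-Y_i\|^2$.

In this regime the Lipschitz constant of $\nabla f$ grows with $d/N$. Analyses rely instead on restricted smoothness: the curvature along $w$ is at most $L\|w\|^2+\tau_L\mathcal R^2(w)$. Let $\mu$ be the restricted strong convexity constant. For an $s$-sparse parameter, set

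$$\kappa=L/\mu,\qquad \eta=s\tau_L/\mu .$$

When $\eta$ is below a small constant, the Projected Gradient Algorithm (PGA) gains a constant factor in accuracy every $\mathcal O(\kappa)$ iterations, down to statistical precision [2, 3]. Under the same condition, Maros and Scutari [1] obtained $\mathcal O(\sqrt\kappa)$. For Gaussian designs $\eta$ is proportional to $s\log d/N$, so a bound on $\eta$ is a sample-size requirement.

Their method rests on a particular form of Nesterov's acceleration. This raises the question studied here: *how large a tolerance can each form withstand?*

### 1.1 The form of acceleration: Challenges and open problems

Form I [4, 5] takes gradient steps at extrapolated points, which may leave $\mathcal C$. Form III [6, 7] keeps all of its sequences in $\mathcal C$. The classical guarantees of the two are the same. In an experiment of [1], however, the decentralized form I method of [8] stalled. The authors conjectured that the cause is the lack of any mechanism keeping its query points approximately sparse.

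To our knowledge, existing results do not decide whether the form matters.

**First**, the usual proof for form I treats the tolerance as an oracle error, and such errors accumulate over $\sqrt\kappa$ iterations [9]. That proof needs $\eta\lesssim\kappa^{-1/2}$, hence $\sqrt\kappa$ times more samples than the PGA.

**Second**, the accelerated method of [10] for the penalized LASSO controls sparsity by an outer homotopy loop. It assumes restricted eigenvalue bounds at a sparsity level that grows with $\kappa$.

**Third**, the known negative results concern other phenomena. The cycles in [11, 12] are for the heavy-ball method. The disadvantage of FISTA shown in [13] concerns the work spent on activated coordinates.

**Fourth**, it is not known whether form III needs a small $\eta$ at all.

### 1.2 Main contributions

The table gives the worst-case number of iterations per constant-factor gain, under the best constant step size and momentum. All entries are tight up to universal constants. The symbol $\infty$ means that every tuning fails to converge on some instance.

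| | $\eta\le1/320$, least squares | $\eta\le1/320$, convex losses | $\eta>1$, either class |
|---|---|---|---|
| PGA | $\kappa$ (upper bound in [2]) | $\kappa$ (upper bound in [2]) | $\infty$ |
| Form I | $\sqrt\kappa$ | $\sqrt\kappa+\eta\kappa$ | $\infty$ |
| Form III | $\sqrt\kappa$ (upper bound in [1]) | $\sqrt\kappa$ (upper bound in [1]) | $\sqrt\kappa+\eta$ |

**Form I accelerates on least squares:** It needs no homotopy, restart or sparsity mechanism (Theorems 1 and 3). We compare each iterate with the one *two* steps earlier. For quadratics, this gives an energy inequality that holds without any smoothness assumption, so the tolerance does not accumulate. The idea is related to the two-step energies that exclude periods larger than two in symmetric neural networks [14, 15].

**Form I does not accelerate on convex losses:** We construct squared hinge losses with a ridge term on which form I, started at rest, approaches a cycle (Theorem 4). At the accelerated tuning this happens as soon as $\eta\gtrsim\kappa^{-1/2}$. As in [12], we choose a symmetric orbit first and then fit a loss to it. The separation anticipated in [1] therefore exists, but it requires a nonquadratic loss or a tolerance beyond their assumptions.

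**Form III absorbs every tolerance:** Retuning the method of [1] gives complexity $\sqrt\kappa+\eta$ (Theorem 2). We match this with an oracle lower bound (Theorem 5).

## 2 Setup and Background

Throughout, $f$ is convex and differentiable on $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Write $D_f(x,y)\triangleq f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

• **Restricted strong convexity and smoothness (RSC/RSM):** Our $\mu$ and $L$ correspond to $\mu/2$ and $2L$ in [1].

**Assumption 1.** *There are $0<\mu\le L$ and $\tau_\mu,\tau_L\ge0$ such that, for all $x,w\in\mathbb R^d$,*

$$\frac\mu2\|w\|^2-\frac{\tau_\mu}2\mathcal R^2(w)\le D_f(x+w,x)\le\frac L2\|w\|^2+\frac{\tau_L}2\mathcal R^2(w).$$

• **Decomposable regularizer:** The next condition covers the $\ell_1$, group and nuclear norms [2].

**Assumption 2.** *There are subspaces $\mathcal M\subseteq\bar{\mathcal M}$ such that $\mathcal R(x+y)=\mathcal R(x)+\mathcal R(y)$ for $x\in\mathcal M$ and $y\in\bar{\mathcal M}^\perp$, and $\mathcal R(x)\le\Psi\|x\|$ on $\bar{\mathcal M}$. The solution $\widehat\theta$ satisfies $\mathcal R(\widehat\theta)=R$.*

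With $\Pi$ denoting Euclidean projection, define

$$\kappa\triangleq\frac L\mu,\qquad \eta\triangleq\frac{\Psi^2\tau_L}{\mu},\qquad \tau\triangleq\tau_\mu+3\tau_L,\qquad \Delta\triangleq2\mathcal R(\widehat\theta-\Pi_{\mathcal M}\theta^\star).$$

This $\Delta$ is no larger than the one in [1]. For the $\ell_1$ norm and a support of size $s$, we have $\Psi^2=s$. The following is a version of [2, Lemma 1].

**Lemma 1.** *Every $e\in\mathcal C-\widehat\theta$ satisfies $\mathcal R(e)\le2\Psi\|e\|+\Delta$, and hence $\mathcal R^2(e)\le8\Psi^2\|e\|^2+2\Delta^2$.*

• **On the network:** Agents mix information through a symmetric matrix $W=[w_{ij}]$ with $W\mathbf 1=\mathbf 1$. We set $J\triangleq\mathbf 1\mathbf 1^\top/m$ and $\rho\triangleq\|W-J\|_2$.

## 3 Algorithm Design

### 3.1 Warm-up: The two forms on master-worker systems

A *tuning* is a pair $\alpha>0$, $\beta\in(0,1]$. Put $\gamma\triangleq(1-\beta)/(1+\beta)$. Both methods start *at rest*, meaning $\theta^{-1}=v^0=\theta^0\in\mathcal C$.

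Form I is

$$z^t=\theta^t+\gamma(\theta^t-\theta^{t-1}),\qquad \theta^{t+1}=\Pi_{\mathcal C}\big(z^t-\alpha\nabla f(z^t)\big).\tag{2}$$

Form III is

$$z^t=\frac{\theta^t+\beta v^t}{1+\beta},\quad v^{t+1}=\Pi_{\mathcal C}\Big((1-\beta)v^t+\beta z^t-\frac\alpha\beta\nabla f(z^t)\Big),\quad \theta^{t+1}=(1-\beta)\theta^t+\beta v^{t+1}.\tag{3}$$

The two generate the same $\theta^t$ as long as no projection is active. Both reduce to the PGA when $\beta=1$. We call $\alpha=1/L$, $\beta=1/\sqrt{2\kappa}$ the *accelerated tuning*. It is the one used in [1].

**Theorem 1** (Form I, least squares). *Let $f$ be quadratic, let Assumptions 1 and 2 hold, and suppose $64\tau\Psi^2\le\mu$. With the accelerated tuning, form I satisfies*

$$\|\theta^t-\widehat\theta\|^2\le\frac{32}\mu\,e^{-t/\sqrt{2\kappa}}\big(f(\theta^0)-f(\widehat\theta)\big)+\frac{64\tau}\mu\Delta^2 .$$

Up to constants, these are the hypotheses, rate and residual error proved in [1] for form III. The theorem does not contradict the experiment in [1], since its constants are not meant to cover the small sample size used there.

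Form III in turn needs no upper bound on $\tau_L$. The proof of the next result follows [1, Theorem 4], but retains the factor $\beta^2$ multiplying $\tau_L$ and lets $\beta$ depend on $\eta$.

**Theorem 2** (Form III, any tolerance). *Let Assumptions 1 and 2 hold with $32\tau_\mu\Psi^2\le\mu$. Take $\beta\le\min\{(2\kappa)^{-1/2},(128\eta)^{-1}\}$ and $\alpha=2\beta^2/\mu$. Then form III satisfies*

$$\|\theta^t-\widehat\theta\|^2\le\frac3\mu\Big(1-\frac\beta2\Big)^t\Big(f(\theta^0)-f(\widehat\theta)+\frac\mu4\|\theta^0-\widehat\theta\|^2\Big)+\frac{8\tau_\mu+22\beta\tau_L}\mu\Delta^2 .$$

The last term is at most $\Delta^2/(2\Psi^2)$, however large $\tau_L$ is. For the LASSO, RSM always holds with $\tau_L=\max_j[\nabla^2f]_{jj}$. Hence RSC and normalized columns already suffice for form III.

### 3.2 Form I over mesh networks

We decentralize (2) by consensus and gradient tracking [16, 17], the mechanisms also used in [1, 8].

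**Algorithm 1**

**Data:** $\theta_i^{-1}=\theta_i^0=z_i^{-1}=\theta^0\in\mathcal C$ and $g_i^{-1}=\nabla f_i(\theta^0)$ for all $i$.

**Iterate** $t=0,1,\ldots$

**[S.1]** Mixing and tracking:

$$z_i^t=\sum_jw_{ij}\big(\theta_j^t+\gamma(\theta_j^t-\theta_j^{t-1})\big),\qquad g_i^t=\sum_jw_{ij}\big(g_j^{t-1}+\nabla f_j(z_j^t)-\nabla f_j(z_j^{t-1})\big).$$

**[S.2]** Local step: $\theta_i^{t+1}=\Pi_{\mathcal C}(z_i^t-\alpha g_i^t)$.

## 4 Statistical-Computational Guarantees

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let the $f_i$ be least-squares losses whose average satisfies the hypotheses of Theorem 1, and let $\rho\le c/(m\kappa^{3/2})$. Then Algorithm 1 with the accelerated tuning satisfies*

$$\frac1m\sum_{i=1}^m\|\theta_i^t-\widehat\theta\|^2\le\frac C\mu\Big[\Big(1-\frac1{\sqrt{32\kappa}}\Big)^tf(\theta^0)+\tau\Delta^2\Big].$$

Unlike [1], no condition is placed on the individual losses. For a matrix with any $\rho<1$, the connectivity requirement is met by $\mathcal O(\log(2m\kappa)/(1-\rho))$ mixing rounds per iteration, independently of $d$.

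### 4.1 Statistical Guarantees

• **Sparse regression:** Let $\mathcal R=\|\cdot\|_1$, and let the $N$ predictors be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. By [2, Proposition 1], restated in [1, Lemma 1], there are universal $c_0,c_1,c_2>0$ such that, with probability at least $1-c_0e^{-c_1N}$, Assumption 1 holds with

$$\mu=\tfrac12\lambda_{\min}(\Sigma),\qquad L=2\lambda_{\max}(\Sigma),\qquad \tau_\mu=\tau_L=c_2\max_j\Sigma_{jj}\frac{\log d}N .$$

Define $\chi_N\triangleq\frac{\max_j\Sigma_{jj}}{\lambda_{\min}(\Sigma)}\frac{s\log d}N$.

**Corollary 1.** *Let $\theta^\star$ be $s$-sparse, let $\|\widehat\theta\|_1=R\le\|\theta^\star\|_1$, and let $\chi_N$ be below a universal constant. On the event above, however the samples are divided among the agents, Algorithm 1 run as in Theorem 3 satisfies*

$$\frac1m\sum_i\|\theta_i^t-\widehat\theta\|^2\le\frac C\mu\Big(1-\frac1{\sqrt{32\kappa}}\Big)^tf(\theta^0)+\mathcal O(\chi_N)\,\|\widehat\theta-\theta^\star\|^2 .$$

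Indeed, $\|\widehat\theta\|_1\le\|\theta^\star\|_1$ gives $\|\widehat\theta-\theta^\star\|_1\le2\sqrt s\|\widehat\theta-\theta^\star\|$. Thus $\Delta^2\le16s\|\widehat\theta-\theta^\star\|^2$, and Theorem 3 applies. The sample-size condition is that of the PGA.

## 5 Lower Bounds and Sharp Thresholds

To isolate the role of $\tau_L$, we consider noiseless problems. Fix $\mu$, $L$ and $\eta$. Let $\mathcal F$ consist of the instances of (1), with arbitrary $d$ and $s$, such that:

- $\mathcal R=\|\cdot\|_1$, $\theta^\star$ is $s$-sparse, $\nabla f(\theta^\star)=0$ and $R=\|\theta^\star\|_1$;
- Assumption 1 holds with $\tau_\mu=0$ and $s\tau_L\le\eta\mu$.

On this class, $\widehat\theta=\theta^\star$ and $\Delta=0$. Let $\mathcal Q\subset\mathcal F$ be the least-squares instances.

**Theorem 4** (Form I, convex losses).

*(a) Let $\alpha=1/L$ and $\lambda\triangleq1-\gamma\ge320\eta$. On every instance in $\mathcal F$, form I satisfies*

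$$f(\theta^t)-f(\theta^\star)\le(6+4\kappa)\Big(1-\frac{\lambda}{30+20\kappa\lambda^2}\Big)^t\big(f(\theta^0)-f(\theta^\star)\big).$$

*(b) Let $\kappa\ge6$, $\eta\le1$, $\alpha\le2/L$, and*

$$\max\{1-\gamma,\sqrt{\alpha\mu}\}\le10^{-8}\,\eta\,\alpha L.\tag{4}$$

*Then there are an instance in $\mathcal F$ and a start at rest for which form I has $\inf_t\|\theta^t-\theta^\star\|>0$.*

In part (b), the support coordinates move along staggered parabolic arcs, and one of them receives an impulse at each iteration. The impulses are sustained by overshooting along one dense direction at a time. All the support coordinates together release the $\ell_1$ mass which that direction needs. This sharing is why a small tolerance suffices. When all agents hold this loss, Algorithm 1 follows the same trajectory on every network.

**Proposition 1** (Cycles of period two). *If $\eta>1$, every tuning of form I cycles on some instance in $\mathcal Q$. If $\beta\eta>2$, the same holds for form III.*

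Together, these results give the three thresholds at the accelerated tuning:

$$\eta\asymp\kappa^{-1/2}\ \text{ (form I on }\mathcal F),\qquad \eta\asymp1\ \text{ (form I on }\mathcal Q),\qquad \eta\asymp\sqrt\kappa\ \text{ (form III on either class)}.$$

We now optimize over tunings. Call $T\ge1$ *achievable* for a method on a class if one tuning has the following property: for each instance there is a finite $C$ such that

$$\|\theta^t-\theta^\star\|\le C(1-1/T)^t\|\theta^0-\theta^\star\|$$

for all $t$ and all starts at rest.

**Corollary 2.** *Up to universal constants, the infimum of the achievable $T$ on $\mathcal Q$ and on $\mathcal F$ is given by the table in Sec. 1.2.*

The complexity of form III cannot be improved substantially by any other method of the following type.

**Theorem 5.** *Fix $\Lambda\ge1$. Consider a deterministic method that observes $(f,\nabla f)$, and whose queries and output have $\ell_1$ norm at most $\Lambda R$. If it finds a point within $\|\theta^\star\|/4$ of $\theta^\star$ on every instance in $\mathcal F$, then on some instance it makes at least $\max\{\sqrt\kappa/8,\ \eta/18\}-1$ queries.*

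By Theorem 2, form III started at $0$ does this with $\mathcal O((\sqrt\kappa+\eta)\log(2\kappa+\eta))$ feasible queries. The instances for the $\eta$ term have $\log d=\mathcal O(\eta\log(\Lambda\eta))$. The theorem therefore does not exclude better bounds that depend on $\log d$. Related barriers for non-Euclidean smoothness, without sparsity or RSC, appear in [18].

## 6 Conclusions

Restricted smoothness separates two forms of acceleration that have the same classical guarantees. Feasible query points are unnecessary for least squares under the usual sample-size condition. They give a provable advantage for nonquadratic losses and for large tolerances.

The results are worst-case, and the constants have not been optimized. The negative results for form I concern constant tunings. Restarts, backtracking, and nonquadratic losses with random designs remain open.

# A Appendix

Sec. A.1 fixes notation and proves Lemma 1. Secs. A.2 and A.3 treat least squares. Sec. A.4 proves the upper bounds for convex losses. Secs. A.5–A.7 prove the lower bounds.

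## A.1 Notation and proof of Lemma 1

We write $e^t\triangleq\theta^t-\widehat\theta$, $F_t\triangleq f(\theta^t)-f(\widehat\theta)$ and $\|x\|_A^2\triangleq\langle x,Ax\rangle$. The $j$-th standard basis vector is $\iota_j$.

Let $\bar\theta=\Pi_{\mathcal M}\theta^\star$, and split $e=e'+e''$ with $e'\in\bar{\mathcal M}$ and $e''\in\bar{\mathcal M}^\perp$. Since $\mathcal R(\widehat\theta+e)\le\mathcal R(\widehat\theta)$, two triangle inequalities give $\mathcal R(\bar\theta+e)\le\mathcal R(\bar\theta)+\Delta$. Decomposability gives $\mathcal R(\bar\theta+e)\ge\mathcal R(\bar\theta)+\mathcal R(e'')-\mathcal R(e')$. Therefore

$$\mathcal R(e)\le2\mathcal R(e')+\Delta\le2\Psi\|e\|+\Delta.\qquad\square$$

## A.2 Proof of Theorem 1

Let $A=\alpha\nabla^2f\succeq0$, $b=\alpha\nabla f(\widehat\theta)$ and $r=\sqrt\gamma$. Since $\beta\le1/\sqrt2$,

$$r>\tfrac14,\qquad 1-\beta\le r\le e^{-\beta}\le1-\beta/2 .\tag{5}$$

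Define

$$Q(x,y)\triangleq\|x\|^2+\gamma\|y\|^2-(1+\gamma)\langle x,(I-A)y\rangle-\tfrac12\big(\|x\|_A^2+\gamma\|y\|_A^2\big).$$

**Lemma 2.** *For any vectors $e_+,e,e_-$, put $y=(1+\gamma)e-\gamma e_-$ and $D=e_+-\gamma e_-$. Then*

$$\langle e_+-(I-A)y,\,D\rangle=Q(e_+,e)-\gamma Q(e,e_-)+\tfrac12\|D\|_A^2 .$$

*Proof.* Because $A$ is symmetric, both sides expand to

$$\|e_+\|^2-\gamma^2\|e_-\|^2-(1+\gamma)\langle(I-A)e,D\rangle-\gamma\langle Ae_-,D\rangle.\qquad\square$$

**Lemma 3.** *For $x,y\in\mathcal C-\widehat\theta$, we have $rQ(x,y)\ge\alpha\big(\frac\mu{16}\|x\|^2-2\tau\Delta^2\big)$.*

*Proof.* Let $u=x+ry$, $w=x-ry$ and $S=\|x\|^2+\gamma\|y\|^2=\frac12(\|u\|^2+\|w\|^2)$. Polarization gives

$$4rQ=(1+r)^2\|w\|^2-(1+r+r^2)\|w\|_A^2+(1-r+r^2)\|u\|_A^2-(1-r)^2\|u\|^2 .$$

Apply RSM to $w$ and RSC to $u$. The coefficient of $\|w\|^2$ becomes $r\ge\frac1{4\kappa}$. By (5), the coefficient of $\|u\|^2$ is at least $\frac3{4\kappa}-\beta^2=\frac1{4\kappa}$. Thus

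$$4rQ\ge\alpha\Big(\frac\mu2S-\tau_\mu\mathcal R^2(u)-3\tau_L\mathcal R^2(w)\Big).$$

By Lemma 1, both $\mathcal R^2(u)$ and $\mathcal R^2(w)$ are at most $2\mathcal R^2(x)+2\gamma\mathcal R^2(y)\le16\Psi^2S+8\Delta^2$. The claim follows from $64\tau\Psi^2\le\mu$. $\square$

We now prove the theorem. Let $Q_t=Q(e^t,e^{t-1})$ and $\psi_t=\langle b,e^t\rangle$. Optimality of $\widehat\theta$ gives $\psi_t\ge0$.

Test the projection in (2) against the feasible point $\widehat\theta+\gamma e^{t-1}$. With $y^t=z^t-\widehat\theta$, this reads

$$\big\langle e^{t+1}-(I-A)y^t+b,\ e^{t+1}-\gamma e^{t-1}\big\rangle\le0 .\tag{6}$$

By Lemma 2 and $A\succeq0$,

$$Q_{t+1}+\psi_{t+1}\le\gamma\,(Q_t+\psi_{t-1}).$$

No smoothness was used in this inequality. Put $V_t=Q_t+\psi_t+r\psi_{t-1}$. Using Lemma 3,

$$V_{t+1}\le rV_t-(1-r)\,rQ_t\le rV_t+2(1-r)\alpha\tau\Delta^2 .\tag{7}$$

At rest, $V_0=\frac{1+\gamma}2\|e^0\|_A^2+(1+r)\psi_0\le2\alpha F_0$. Hence $Q_t\le V_t\le2\alpha r^tF_0+2\alpha\tau\Delta^2$. Lemma 3 and (5) give the stated bound. $\square$

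## A.3 Proof of Theorem 3

Bold symbols stack the agents' vectors, and bars denote averages over agents. The matrices $W$ and $J$ act on the agent index. The letter $C$ denotes universal constants, and we take $c\le1/2$.

Keep $A,b,r,Q$ from Sec. A.2, and define $V_t$ from the averages $\bar e^t\in\mathcal C-\widehat\theta$. With $B=I+A$, set

$$\|\mathbf x\|_B^2=\frac1m\sum_i\|x_i\|_B^2,\qquad \|\mathbf x\|_*^2=\frac1m\sum_i\|x_i\|_{B^{-1}}^2,$$

$$E_t=\|\mathbf e^t\|_B,\qquad K_t=\frac1m\sum_i\|e_i^t-\bar e^t\|^2 .$$

In both norms, $J$ has operator norm at most $1$ and $W-J$ has operator norm at most $\rho$.

**Step 1: the network error.** Let $A_i=\alpha\nabla^2f_i$, $\mathbf A=\operatorname{diag}(A_i)$ and $b_i=\alpha\nabla f_i(\widehat\theta)$. Since $0\preceq A_i\preceq mB$, we have $\|\mathbf{Ax}\|_*\le m\|\mathbf x\|_B$. For least squares, Cauchy–Schwarz gives $\langle b_i,x\rangle^2\le2\alpha f_i(\widehat\theta)\|x\|_{A_i}^2$. Hence $\|\mathbf b\|_*^2\le2m\alpha f(\theta^0)$.

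Let $\mathbf y^t=(1+\gamma)\mathbf e^t-\gamma\mathbf e^{t-1}$. The scaled local gradients are $\mathbf h^t=\mathbf b+\mathbf AW\mathbf y^t$. With the convention $\mathbf h^{-1}=0$, the tracking recursion gives

$$\alpha J\mathbf g^t=J\mathbf h^t,\qquad \alpha(I-J)\mathbf g^t=\sum_{k=0}^t(W-J)^{t-k+1}(\mathbf h^k-\mathbf h^{k-1}).$$

Consequently, $z_i^t-\widehat\theta-\alpha g_i^t=(I-A)\bar y^t-b+\xi_i^t$, where

$$\boldsymbol\xi^t=(W-J)\mathbf y^t-J\mathbf A(W-J)\mathbf y^t-\alpha(I-J)\mathbf g^t .$$

Since $\rho\le1/2$,

$$\|\boldsymbol\xi^t\|_*\le\rho\,2^{-t}\|\mathbf b\|_*+5m\rho\sum_{k=0}^t2^{k-t}(2E_k+E_{k-1}).\tag{8}$$

**Step 2: the energy inequality.** Test each local projection against $\widehat\theta+\gamma\bar e^{t-1}$ and average over $i$. This gives (6) for the averaged vectors, with $K_{t+1}$ added on the left and $\frac1m\sum_i\langle\xi_i^t,e_i^{t+1}-\gamma\bar e^{t-1}\rangle$ on the right. As in (7),

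$$V_{t+1}+K_{t+1}\le rV_t+2(1-r)\alpha\tau\Delta^2+\|\boldsymbol\xi^t\|_*(E_{t+1}+E_{t-1}).\tag{9}$$

RSM and Lemma 1 give $E_t^2\le3(\|\bar e^t\|^2+K_t)+\alpha\tau\Delta^2$. By Lemma 3 and $r>1/4$,

$$E_t^2\le48\kappa r(V_t+K_t)+97\kappa\alpha\tau\Delta^2 .\tag{10}$$

**Step 3: closing the recursion.** We use a small-gain argument, as in [17]. Let $\sigma=(1+r)/2$ and $\phi_t=\alpha(\sigma^tf(\theta^0)+\tau\Delta^2)$. If $f(\theta^0)=0$, replace it by a positive number and let that number tend to zero at the end.

Fix a horizon $t_0$ and put $\Gamma=\max_{0\le t\le t_0}E_t^2/\phi_t$. For $k\le t$ we have $\phi_k\le\sigma^{k-t}\phi_t\le2^{t-k}\phi_t$, and also $E_{-1}=E_0$. By (8), for $t<t_0$ the last term in (9) is therefore at most $Cm\rho(1+\Gamma)\phi_t$.

Unroll (9), using $\sum_{k<t}r^{t-1-k}\phi_k\le\phi_t/(\sigma-r)\le C\sqrt\kappa\,\phi_t$. For $t\le t_0$ this gives

$$V_t+K_t\le\big(2+Cm\rho\sqrt\kappa\,(1+\Gamma)\big)\phi_t .$$

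By (10), $\Gamma\le C\kappa+Cm\rho\kappa^{3/2}(1+\Gamma)$. For small enough $c$ this forces $\Gamma\le C\kappa$, uniformly in $t_0$. Finally, $\kappa\alpha=1/\mu$ and $\sigma\le1-\beta/4=1-1/\sqrt{32\kappa}$. $\square$

## A.4 Proofs of Theorems 2 and 4(a)

We use the standard one-step inequality. Let $\alpha\le1/L$, let $\mathcal K$ be closed and convex, and let $\theta^{t+1}=\Pi_{\mathcal K}(z^t-\alpha\nabla f(z^t))$. If $p=(1-\lambda)\theta^t+\lambda\widehat\theta\in\mathcal K$ with $\lambda\in[0,1]$, then

$$F_{t+1}+\frac{\|\theta^{t+1}-p\|^2}{2\alpha}\le(1-\lambda)F_t-\lambda D_f(\widehat\theta,z^t)+\frac{\|z^t-p\|^2}{2\alpha}+\frac{\tau_L}2\mathcal R^2(\theta^{t+1}-z^t).\tag{11}$$

To see this, bound $f(\theta^{t+1})$ by RSM at $z^t$. Next, use that $\theta^{t+1}$ minimizes the $\alpha^{-1}$-strongly convex function $\langle\nabla f(z^t),\cdot\rangle+\|\cdot-z^t\|^2/(2\alpha)$ over $\mathcal K$. Finally, drop the term $-(1-\lambda)D_f(\theta^t,z^t)\le0$.

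### A.4.1 Proof of Theorem 2

Translate so that $\widehat\theta=0$, and let $\bar v^t=(1-\beta)v^t+\beta z^t$. All points in (3), and $\bar v^t$, are feasible. Moreover, $z^t=(1-\beta)\theta^t+\beta\bar v^t$. So (11) applies with $\mathcal K=(1-\beta)\theta^t+\beta\mathcal C$ and $\lambda=\beta$:

$$F_{t+1}+\frac\mu4\|v^{t+1}\|^2\le(1-\beta)F_t-\beta D_f(0,z^t)+\frac\mu4\|\bar v^t\|^2+\frac{\beta^2\tau_L}2\mathcal R^2(v^{t+1}-\bar v^t).$$

By Lemma 1 and $128\beta\eta\le1$, the last term is at most

$$\frac{\beta\mu}{16}\big(\|v^{t+1}\|^2+\|\bar v^t\|^2\big)+4\beta^2\tau_L\Delta^2 .$$

RSC and Lemma 1 give $D_f(0,z^t)\ge\frac{3\mu}8\|z^t\|^2-\tau_\mu\Delta^2$. Use $\|\bar v^t\|^2\le(1-\beta)\|v^t\|^2+\beta\|z^t\|^2$. The total coefficient of $\|z^t\|^2$ is then negative, and that term can be dropped.

Since $(1+\frac\beta4)(1-\beta)\le(1-\frac\beta2)(1-\frac\beta4)$, the quantity $\Phi_t=F_t+\frac\mu4(1-\frac\beta4)\|v^t\|^2$ obeys

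$$\Phi_{t+1}\le(1-\beta/2)\Phi_t+\beta(\tau_\mu+4\beta\tau_L)\Delta^2 .$$

Unroll this and use $F_t\ge D_f(\theta^t,0)\ge\frac{3\mu}8\|\theta^t\|^2-\tau_\mu\Delta^2$. $\square$

### A.4.2 Proof of Theorem 4(a)

Let $U_t=\frac L2\|e^t-\gamma e^{t-1}\|^2$ and $K_t=\frac L2\|e^t-e^{t-1}\|^2$. Add (11) with weight $\lambda=1-\gamma$ to (11) with weight $0$:

$$2F_{t+1}+U_{t+1}+K_{t+1}\le(2-\lambda)F_t+U_t+(1-\lambda)K_t+\tau_L\|\theta^{t+1}-z^t\|_1^2 .$$

On $\mathcal F$, Lemma 1 gives $\tau_L\|e^t\|_1^2\le4\eta\mu\|e^t\|^2\le8\eta F_t$. The last term above is therefore at most $32\eta(F_{t+1}+2F_t+F_{t-1})$, and $32\eta\le\lambda/10$.

Set $\Phi_t=(2-\frac\lambda{10})F_t+\frac\lambda5F_{t-1}+U_t+K_t$. Then

$$\Phi_{t+1}\le\Phi_t-\tfrac\lambda{10}(F_t+F_{t-1}+K_t).$$

Since $U_t\le2\kappa\lambda^2F_t+2K_t$, we also have $F_t\le\Phi_t\le(3+2\kappa\lambda^2)(F_t+F_{t-1}+K_t)$. The claim follows. $\square$

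## A.5 Proof of Theorem 4(b)

Set

$$\ell=\alpha L,\quad \nu=\alpha\mu,\quad P=\Big\lceil\frac{10^7}{\eta\ell}\Big\rceil,\quad b=\frac1{6\sqrt\nu},\quad \delta=\frac{400}\ell,\quad k=\Big\lfloor\frac{P^2\kappa}{14400}\Big\rfloor .$$

The hypotheses give $P\ge120$, $\delta\ge200$ and

$$P\max\{1-\gamma,\sqrt\nu\}\le\tfrac14 .\tag{12}$$

In particular, $P/2\le b$, $\nu\le1/2$ and $k\ge P^2\kappa/28800$.

**Step 1: the orbit.** Indices are taken modulo $P$, and $|j|$ denotes cyclic distance to $0$. Let $h_j=j(P-j)/P$ for $0\le j<P$. Put $\dot h_j=h_j-h_{j-1}$ and $\tilde h_j=h_j+\gamma\dot h_j$. Directly,

$$|\dot h_j|\le1,\qquad \dot h_{j+1}-\dot h_j=-\tfrac2P+2\cdot1_{\{j\equiv0\}},\qquad \tilde h_0\le0,\qquad \tilde h_j\ge\tfrac{|j|}2-1,\qquad |\tilde h_j|\le\tfrac P2 .$$

Also, $|\tilde h_{i+j}-\tilde h_i|\le3|j|$, and the mean of $\tilde h$ is $(P^2-1)/(6P)\ge P/8$.

Define $w^t=(x^t,p^t)\in\mathbb R^P\times\mathbb R^P$ by $x_i^t=b+h_{t-i}$ and $p^t=\sqrt\delta\,\iota_t$. Put

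$$y^t=w^t+\gamma(w^t-w^{t-1}),\qquad G^t=(1-\nu)y^t-w^{t+1}.$$

By cyclic symmetry, $a\triangleq\langle G^t,y^t\rangle$ does not depend on $t$.

**Step 2: separation.** We claim that

$$a\ge\delta/2,\qquad \langle G^t,y^{t+j}\rangle\le a-\delta/4\quad\text{for }j\not\equiv0 .\tag{13}$$

The $x$-block of $G^t$ has entries $g_{t-i}$, where

$$g_j=\tfrac2P-2\cdot1_{\{j\equiv0\}}-(1-\gamma)\dot h_j-\nu(b+\tilde h_j).$$

Its contribution to $\langle G^t,y^t-y^{t+j}\rangle$ is $\sum_ig_i(\tilde h_i-\tilde h_{i+j})$. The constant terms of $g$ cancel in this sum. By (12), what remains is at least

$$2(\tilde h_j-\tilde h_0)-3|j|\big((1-\gamma)P+\nu P^2/2\big)\ge-2 .$$

Since $\sum_j\dot h_j=0$, its contribution to $a$ is at least

$$\frac P4-\frac{(1-\gamma)P^2}2-4\nu Pb^2\ge P\Big(\frac14-\frac18-\frac19\Big)>0 .$$

In the $p$-block, $y_p^t=\sqrt\delta\,((1+\gamma)\iota_t-\gamma\iota_{t-1})$ and $G_p^t=(1-\nu)y_p^t-\sqrt\delta\,\iota_{t+1}$. Thus $\langle G_p^t,y_p^t\rangle\ge\delta(\frac12+\gamma)$. For $j\not\equiv0$ we have $\langle y_p^t,y_p^{t+j}\rangle\le0$, so $\langle G_p^t,y_p^{t+j}\rangle\le\delta\gamma$. Adding the two blocks proves (13), because $\delta/2-2\ge\delta/4$.

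**Step 3: the loss.** Define

$$\varphi(w)=\frac2\delta\sum_{t=1}^P\Big(\langle G^t,w\rangle-a+\frac\delta4\Big)_+^2 .$$

By (13), $\nabla\varphi(0)=0$ and $\nabla\varphi(y^t)=G^t$. Hence $w^{t+1}=(1-\nu)y^t-\nabla\varphi(y^t)$ for all $t$.

The two blocks of $G^t$ have $\ell_1$ norms at most $5$ and $4\sqrt\delta$. These bound the operator norms of the corresponding circulant matrices. Therefore

$$D_\varphi\big(w+(x,p),w\big)\le\frac2\delta\big(5\|x\|+4\sqrt\delta\|p\|\big)^2\le\frac\ell4\|x\|^2+64\|p\|^2 .\tag{14}$$

**Step 4: starting at rest.** We add a scalar variable $\zeta$ and one hinge that is active only at $t=0$.

Consider first the recursion $\zeta^{t+1}=(1-\nu)\tilde\zeta^t$, where $\tilde\zeta^t=\zeta^t+\gamma(\zeta^t-\zeta^{t-1})$. Expansion gives

$$U_t\triangleq\nu(1-\nu)(\tilde\zeta^t)^2+(\zeta^{t+1}-\zeta^t)^2=\nu(\zeta^t)^2+(1-\nu)\gamma^2(\zeta^t-\zeta^{t-1})^2 .$$

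Thus $U_{t+1}\le(1-\nu)U_t$, and every solution tends to zero. Starting at rest at $1$, we have $U_0=\nu$ and $\tilde\zeta^1\le1-\nu$. It follows that $\tilde\zeta^t\le\sqrt{1-\nu}$ for all $t\ge1$.

By linearity and boundedness of solutions, there is $\sigma\in(0,\frac12)$ with the following property. For every $Z>0$, the solution with $\zeta^0=Z$ and $\zeta^1=(1-\nu-\nu\sigma)Z$ satisfies $\tilde\zeta^t\le(1-2\sigma)Z$ for all $t\ge1$.

Now define

$$\varphi_0(w,\zeta)=\frac\nu2\Big(\zeta-(1-\sigma)Z+\langle q,w-w^0\rangle\Big)_+^2,\qquad q=\frac{(1-\nu)w^0-\nabla\varphi(w^0)-w^1}{\nu\sigma Z}.$$

For large $Z$, we have $\|q\|\le1$, and the hinge is inactive at the origin and at every $(y^t,\tilde\zeta^t)$ with $t\ge1$.

Run unprojected form I with unit step on $\frac\nu2\|(w,\zeta)\|^2+\varphi+\varphi_0$, starting at rest at $(w^0,Z)$. By the choice of $q$, the first step lands at $(w^1,\zeta^1)$. By Step 3, the iterates are $(w^t,\zeta^t)$ for all $t$.

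**Step 5: embedding.** Let $s=P+2$ and $d=s+Pk$. Let $\theta^\star$ have its first $s$ entries equal to $-H$ and the rest zero. Here $H$ exceeds all the $x_i^t$ and $|\zeta^t|$. Define the linear isometry

$$\mathcal U(x,p,\zeta)=\big(x,\ \zeta/\sqrt2,\ -\zeta/\sqrt2,\ p\otimes\mathbf 1_k/\sqrt k\big),$$

and set

$$\alpha f(\theta)=\frac\nu2\|\theta-\theta^\star\|^2+(\varphi+\varphi_0)\big(\mathcal U^\top(\theta-\theta^\star)\big).$$

Then $f$ is $\mu$-strongly convex and $\nabla f(\theta^\star)=0$.

The $p$-block of $\mathcal U^\top u$ has Euclidean norm at most $\|u\|_1/\sqrt k$. By (14) and $\|q\|\le1$,

$$\alpha D_f(\theta+u,\theta)\le\frac{3\nu+\ell/2}2\|u\|^2+\frac{64}k\|u\|_1^2 .$$

Since $\kappa\ge6$, RSM holds with $L$ and $\tau_L=128/(\alpha k)$. Moreover,

$$\frac{s\tau_L}\mu\le\frac{128\cdot2P\cdot28800}{P^2\kappa\nu}\le\frac{10^7}{P\ell}\le\eta .$$

The instance therefore belongs to $\mathcal F$.

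The unprojected iterates are $\theta^t=\theta^\star+\mathcal U(w^t,\zeta^t)$. Because $k\delta\le P^2b^2$, they satisfy

$$\|\theta^t\|_1=R-\sum_ix_i^t+\sqrt{k\delta}\le R-Pb+\sqrt{k\delta}\le R .$$

So they are also the iterates of (2), and $\|\theta^t-\theta^\star\|\ge\|w^t\|=\|w^0\|>0$. $\square$

## A.6 Proofs of Proposition 1 and Corollary 2

### A.6.1 Proof of Proposition 1

Take $d=k+1$, $\theta^\star=\iota_1$, $R=1$ and

$$f(\theta)=\frac\mu2\|\theta-\iota_1\|^2+\frac{\eta\mu}2\Big(\sum_{j\ge2}\theta_j\Big)^2 .\tag{15}$$

This instance is in $\mathcal Q$. Let $u=(0,\mathbf 1_k/k)$, and let $|a|\le3$, $c\ne0$ and $\alpha'>0$. The vector $au-\alpha'\nabla f(cu)$ has first entry $\alpha'\mu$. Its other entries equal $a/k-\alpha'\mu c(\eta+1/k)$. Projection onto the $\ell_1$ ball is soft thresholding, so

$$\Pi_{\mathcal C}\big(au-\alpha'\nabla f(cu)\big)=-\operatorname{sign}(c)\,u\qquad\text{whenever }\ \alpha'\mu(|c|\eta-1)\ge4/k .$$

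For form I, take $\theta^0=u$ and $k$ large. Induction gives $\theta^t=(-1)^tu$, since at each step $a=c$ has sign $(-1)^t$ and modulus in $[1,3]$.

For form III, let $c_0=\beta/(2-\beta)$, so that $c_0\eta>1$. Take $\theta^0=v^0=c_0u$ and $k$ large. Induction gives $\theta^t=(-1)^tc_0u$ and $v^t=(-1)^tu$ for $t\ge1$, since $z^t=cu$ with $c_0\le(-1)^tc\le1$. $\square$

### A.6.2 Proof of Corollary 2

On $\mathcal F$ we have $F_0\le\mu(\kappa/2+2\eta)\|e^0\|^2$. The upper bounds therefore follow from Theorems 1, 2 and 4(a). In the last, take $\lambda=\max\{\kappa^{-1/2},320\eta\}$ for form I and $\lambda=1$ for the PGA.

For the lower bounds, suppose a tuning achieves $T$. For $h\in\{\mu,L\}$, take $f=\frac h2\|\theta-(1,1)\|^2$ and start at $(1+x_0,1-x_0)$. If $x_0\ne0$ is small, achievability ensures that no projection is ever active. Both forms then follow the linear recursion with characteristic polynomial

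$$\chi(x)=x^2-(1-\alpha h)\big((1+\gamma)x-\gamma\big).$$

Let $\omega_1,\omega_2$ be its roots. Neither equals $1$, and $x_t-\omega_2x_{t-1}=\omega_1^t(1-\omega_2)x_0$. By this identity and its symmetric counterpart, both roots have modulus at most $1-1/T$.

For $h=L$, this gives $\chi(-1)>0$, so $\alpha L<2$. For $h=\mu$, we have $(1-\omega_1)(1-\omega_2)=\alpha\mu$ and $(1-\omega_1)+(1-\omega_2)\ge1-\gamma$. Each factor has modulus at least $1/T$, and one has modulus at least $(1-\gamma)/2$. Hence

$$T\ge\frac{\max\{1-\gamma,\sqrt{\alpha\mu}\}}{2\alpha\mu}.\tag{16}$$

This yields $T=\Omega(\sqrt\kappa)$ in all cases, and $T=\Omega(\kappa)$ for the PGA.

For form I on $\mathcal F$ with $\eta\le1$ and $\kappa\ge6$, condition (4) must fail. Then (16) gives $T\ge10^{-8}\eta\kappa/2$. For $\kappa<6$ this bound is trivial. The infinite entries follow from Proposition 1.

For form III, Proposition 1 forces $\beta\eta\le2$. On (15), feasibility of $v^{t+1}$ gives $1-\theta_1^{t+1}\ge(1-\beta)(1-\theta_1^t)$. Thus $T\ge1/\beta\ge\eta/2$. $\square$

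## A.7 Proof of Theorem 5

We use a chain in the style of [4], with flat regions as in [19]. For an integer $P\ge1$, let

$$c_i=2-i/P,\qquad u_0\equiv2,\qquad \phi(x)=P\big(x-\tfrac1{2P}\big)_+^2 .$$

Then $\phi'(1/P)=1$ and $D_\phi(x+w,x)\le Pw^2$. We treat the method's output as one further query. If either value of $P$ below is zero, the corresponding bound is trivial.

**The term $\eta$.** Let $P=\lfloor\eta/18\rfloor$, $K=\lceil8P\Lambda\rceil$, $d=K^P$ and $R=1$. For nested sets $[d]=S_0\supset S_1\supset\dots\supset S_P=\{j\}$, put $u_i(\theta)=c_i\sum_{l\in S_i}\theta_l$ for $i\ge1$, and

$$f=\frac\mu2\|\theta\|^2+\mu\sum_{i=1}^P\phi(u_{i-1}-u_i).$$

At $\theta^\star=\iota_j$, every argument of $\phi$ equals $1/P$. The gradient of the sum telescopes, and $\nabla f(\iota_j)=\mu\iota_j-\mu\nabla u_P=0$.

Each column of the linear part of $\theta\mapsto(u_{i-1}-u_i)_i$ has squared norm at most $4+4+1/P\le9$. So RSM holds with Euclidean constant $\mu$ and $\tau_L=18P\mu\le\eta\mu$. The instance is in $\mathcal F$, with $s=1$.

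At the $t$-th query, split $S_{t-1}$ into $K$ equal parts. Let $S_t$ be a part on which the query has $\ell_1$ mass at most $1/(8P)$. Whatever the later sets are, at this query $|u_{i-1}-u_i|\le1/(2P)$ for all $i>t$. The reply therefore depends only on $S_1,\dots,S_t$.

After fewer than $P$ queries, the output has $j$-th entry at most $1/8$ in modulus. Its distance from $\theta^\star$ is thus at least $7/8$.

**The term $\sqrt\kappa$.** Let $P=\lfloor\sqrt{\kappa-1}/4\rfloor$. For distinct indices $j_1,\dots,j_P$, put $u_i=\theta_{j_i}$ and $\omega_i=\sum_{l=i}^Pc_l\le2P$, and define

$$f=\frac\mu2\|\theta\|^2+\mu\sum_{i=1}^P\omega_i\,\phi(u_{i-1}-u_i).$$

The gradient vanishes at $\theta^\star=\sum_ic_i\iota_{j_i}$, and $R=\sum_ic_i\le2P$ does not depend on the indices. The function is smooth with constant $\mu(1+16P^2)\le L$, so the instance is in $\mathcal F$.

Each query has at most $8P^2\Lambda$ entries larger than $1/(4P)$ in modulus. For large $d$, we can therefore choose $j_t$ among unused coordinates on which the first $t$ queries are at most $1/(4P)$ in modulus. Indices still undetermined after the output are chosen in the same way. The $t$-th reply then depends only on $j_1,\dots,j_t$.

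After fewer than $\lceil P/2\rceil$ queries, the output errs by at least $3/4$ on at least $P/2$ coordinates. Since $\|\theta^\star\|^2\le4P$, its distance from $\theta^\star$ exceeds $\|\theta^\star\|/4$. Finally, $\lceil P/2\rceil\ge\sqrt\kappa/8-1$. $\square$
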